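\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Hyp}{\mathbb{H}}
\newcommand{\p}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\pn}[1]{\|#1\|_{\mathrm{perm}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{es}[theorem]{Example}

\title{A Sharp Representation Theorem for Linear GENEOs\\ on Locally Compact Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Group Equivariant Non-Expansive Operators (GENEOs) model transformations of data that respect a given symmetry. Conti, Frosini and Quercioli proved that, for finite domains and a transitive action on the output domain, the linear GENEOs are the averages of reparameterizations against permutant measures of total variation at most $1$. They left infinite domains open. We solve this problem for proper actions on a class of locally compact spaces that contains all manifolds and locally finite complexes, using continuous reparameterizations only. If the group is amenable and transitive on the output domain, every linear GENEO is represented exactly by a permutant measure of total variation at most $1+\eps$, for any $\eps>0$. For other groups, and for non-transitive actions, we characterize the representable operators and the infimum of the total variation. The $\eps$ cannot be removed, and for a non-amenable group there may be no nonzero permutant measure. As an application, we show that the bound $1$ holds on Euclidean spaces, hyperbolic spaces and odd-dimensional spheres, and we find all operators that attain their norm on even-dimensional spheres.
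\end{abstract}

\noindent\textbf{Keywords:} Group equivariant non-expansive operator, permutant measure, amenable group, random continuous map

\medskip
\noindent\textbf{MSC 2020:} 47B38, 43A07, 60G55, 22D55, 68T07

\section{Introduction}

Equivariant Machine Learning builds its models from operators that commute with a group of symmetries. GENEOs \cite{BFGQ} add the requirement that the operators do not increase uniform distances, and a basic task in their theory is to produce all of them from simple pieces.

In the linear case the pieces are the reparameterizations $\p\mapsto\p h$. Bocchi et al.\ \cite{BBBFQ} represented the linear GENEOs of a finite transitive group by conjugation-invariant signed measures on permutations, called permutant measures. Ahmad, Ferri and Frosini \cite{AFF} defined such measures for two domains $X,Y$ whose groups are related by a homomorphism $T\colon G\to K$. The main result of Conti, Frosini and Quercioli \cite[Theorem 5.2]{CFQ} states that, if $X,Y$ are finite and $T(G)$ is transitive on $Y$, the linear GENEOs are the operators
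\begin{equation}\label{eq:finite}
F(\p)=\sum_{h\in X^Y}\p h\,\mu(h),\qquad \mu\text{ a $T$-permutant measure},\quad \|\mu\|\le1.
\end{equation}
Their paper ends by proposing to remove the finiteness assumption.

We do so here. When the data are continuous functions, the maps $h$ should be continuous too, so that each $\p h$ is again a datum. Two difficulties then appear. The first is topological: by the hairy ball theorem, averaging over circles of a fixed radius on $\Sph^2$ is not a convex combination of continuous reparameterizations. Thus the literal extension of \eqref{eq:finite} is false. The second is that the proof of \eqref{eq:finite} gains invariance by averaging over $G$, which is impossible when $G$ is not compact. An invariant mean is no substitute, since the space of continuous maps is not compact.

\subsection*{Relation to Other Representation Results}

Descriptions of equivariant linear maps by convolutions and kernels are well known \cite{KT,Fl}, and the kernel is our starting point. Writing a Markov kernel as the law of a random map is also a classical problem. Measurable maps always suffice \cite{Ki}; see \cite{BT} for an equivariant version for compact groups. For continuous maps, the closest result is due to Blumenthal and Corson \cite{BC}. It treats continuous families of fully supported probability measures on a compact, connected, locally connected metric space. Quas \cite{Qu} and Jost, Kell and Rodrigues \cite{JKR} treat regular densities on compact manifolds, and the latter point out the difficulty caused by a non-trivial tangent bundle.

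These results on continuous maps involve no group. If $G$, $X$ and $Y$ are compact and $X$ is connected, our bound $1+\eps$ can be deduced from \cite{BC} by adding and subtracting a small fully supported measure and averaging over $G$. For non-compact groups we need a different argument, which assembles the invariant measure from local pieces.

\subsection*{Main Contributions}

Under the standing assumptions of Section~\ref{sec:setting}, we obtain the following.
\begin{itemize}
\item \textbf{Infinite domains.} Let $G$ be amenable (for instance compact, solvable, or a group of Euclidean motions) and transitive on $Y$. Then $F$ is a linear GENEO if and only if for each $\eps>0$ there is a permutant measure $\mu$ with
\[
F(\p)=\int_{C(Y,X)}\p h\,\mu(dh)\ \text{ for all }\p,\qquad \|\mu\|\le1+\eps.
\]
For an arbitrary group we determine the operators for which this holds (Theorem~\ref{thm:main}).
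\item \textbf{Non-transitive actions.} We characterize the representable operators without assuming transitivity (Theorems~\ref{thm:geo} and~\ref{thm:nontrans}). For discrete $Y$ the only condition is that the row sums agree, and $\eps=0$ is allowed. This contains \eqref{eq:finite}.
\item \textbf{Sharpness.} We characterize the transitive actions that allow $\eps=0$ (Theorem~\ref{thm:exact}), and show that amenability cannot simply be omitted (Example~\ref{ex:T}).
\item \textbf{Spaces of constant curvature.} We decide for each isotropic operator on $\R^n$, $\Hyp^n$ or $\Sph^n$ whether some representing measure has total variation equal to its norm (Theorem~\ref{thm:forms}).
\end{itemize}

\subsection*{Outline of the Paper}

Section~\ref{sec:prelim} fixes the setting and prepares three tools. Section~\ref{sec:building} constructs permutant measures. Sections~\ref{sec:geo} and~\ref{sec:geneo} prove the representation theorems, first without and then with non-expansiveness. Section~\ref{sec:sharp} concerns sharpness, Section~\ref{sec:app} contains the application, and Section~\ref{sec:concl} lists open questions.

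\section{Preliminaries}\label{sec:prelim}

\subsection{Mathematical setting}\label{sec:setting}

The following assumptions are in force throughout.
\begin{itemize}
\item $X$ and $Y$ are nonempty, locally compact, second countable Hausdorff spaces. The space $X$ is locally connected and $Y$ is locally contractible.
\item $G$ is a locally compact second countable group acting continuously on $X$, and $T$ is a homomorphism from $G$ to a group $K$ of homeomorphisms of $Y$.
\item The action $gy:=T(g)(y)$ is continuous and \emph{proper}: the set $\{g:gL\cap L'\ne\emptyset\}$ is compact for all compact $L,L'\subseteq Y$.
\end{itemize}
Both spaces have countably many connected components, and these are open. We write $A$ for a component of $X$ and $B$ for a component of $Y$. Integrals $dg$ and volumes $|\cdot|$ in $G$ refer to a left Haar measure. For a signed measure, $\|\cdot\|$ is the total variation.

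The perception pairs are $(C_0(X),G)$ and $(C_b(Y),K)$, where the function spaces carry the uniform norm. For finite sets these spaces are $\R^X$ and $\R^Y$.

\begin{definition}
A \emph{linear GEO} (Group Equivariant Operator) is a bounded linear map $F\colon C_0(X)\to C_b(Y)$ with $F(\p g)=F(\p)T(g)$ for all $\p$ and $g$. It is a \emph{linear GENEO} if $\|F\|\le1$.
\end{definition}

By the Riesz theorem, $F(\p)(y)=\int\p\,dF^y$ for unique finite signed measures $F^y$ on $X$, which we call the \emph{rows} of $F$. We have $\|F\|=\sup_y\|F^y\|$, and equivariance reads
\begin{equation}\label{eq:rows}
F^{gy}=g_*F^y.
\end{equation}
If the rows are positive and have a common total mass, they are \emph{weakly continuous} in $y$, that is, continuous against all bounded continuous functions.

\begin{rem}
Let $G$ be transitive on $Y$. Then the orbit maps $G\to Y$ are open, and properness means that the stabilizers are compact. This is automatic if $G$ acts properly on $X$ and a linear GEO $F\ne0$ exists. Indeed, if a compact set $L$ carries more than half the mass of $|F^y|$, then \eqref{eq:rows} gives $gL\cap L\neq\emptyset$ whenever $gy=y$.
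\end{rem}

\subsection{Lifting measures to a curve}

The next lemma combines Milutin's lemma (see \cite{Pe}) with the Hahn--Mazurkiewicz construction. The idea of reducing to measures on a line comes from \cite{BC}.

\begin{lemma}\label{lem:curve}
For each component $A$ of $X$ there are a continuous map $\gamma_A\colon\R\to A$, a Borel right inverse $\ell_A$ of $\gamma_A$, and a weakly continuous family $(\lambda_x)_{x\in A}$ of probability measures on $\R$ with $(\gamma_A)_*\lambda_x=\delta_x$.
\end{lemma}

\begin{proof}
Fix a metric on $A$, and first consider a nonempty compact set $L\subseteq A$. For $n\ge1$ choose a finite partition of unity $(\psi^n_j)_{j\in J_n}$ on $L$ whose supports have diameter less than $1/n$. The set
\[
\Delta=\Big\{(j_n)\in\prod_nJ_n:\ \bigcap_n\supp\psi^n_{j_n}\neq\emptyset\Big\}
\]
is compact, and sending $(j_n)$ to the unique point of the intersection defines a continuous map $\Delta\to L$. The product measure $\bigotimes_n\sum_j\psi^n_j(x)\delta_j$ is carried by the fibre over $x$. It is weakly continuous in $x$, because its values on cylinders are continuous.

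Now take a locally finite partition of unity $(\psi_k)$ on $A$ with compact supports. Apply the construction to each support, obtaining $\Delta_k$ and measures $\lambda^k_x$, and embed $\Delta_k$ in $[2k,2k+1]$. This gives a continuous surjection onto $A$ from the closed set $\bigcup_k\Delta_k\subseteq[0,\infty)$. Put $\lambda_x=\sum_k\psi_k(x)\lambda_x^k$.

A connected, locally connected, completely metrizable space is path connected and locally path connected. Fill each bounded gap $(a,b)$ of $\bigcup_k\Delta_k$ with a path joining the values at its ends, of diameter within $b-a$ of the infimum for such paths. Extend by constants on unbounded gaps. Local path connectedness makes the resulting map $\gamma_A$ continuous. Finally, $\ell_A(x)=\min\{r\ge0:\gamma_A(r)=x\}$ has compact sublevel sets, so it is Borel.
\end{proof}

\subsection{Random cells in the output domain}

\begin{lemma}\label{lem:cutoff}
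There is a countable family $(c_i)_{i\in I}$ of nonnegative continuous functions on $Y$, with nonempty compact supports $S_i$, such that:
\begin{enumerate}
\item each inclusion $S_i\to Y$ is null-homotopic;
\item $\sum_i\int_Gc_i(g^{-1}y)\,dg=1$ for every $y$;
\item for compact $L\subseteq Y$, the set $\{(g,i):gS_i\cap L\ne\emptyset\}$ is compact in $G\times I$, with $I$ discrete.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $y$ choose a continuous $b_y\ge0$ with $b_y(y)>0$ whose support is compact and contracts in $Y$. By properness, $Y/G$ is locally compact, second countable and Hausdorff. Take a countable locally finite partition of unity $(\psi_i)$ on it, with $\supp\psi_i$ contained in the image of some set $\{b_{y_i}>0\}$. Put $b_i(y)=b_{y_i}(y)\psi_i(Gy)$. These functions satisfy 1 and 3. Divide them by $\sum_j\int b_j(g^{-1}y)\,dg$, which is continuous, positive and invariant.
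\end{proof}

Let $\Pi$ be a Poisson process on $G\times I\times(0,1)\times(0,\infty)$ whose intensity is the product of Haar, counting and Lebesgue measures. Fix $p\in(0,1)$. For $\xi=(g,i,u,t)\in\Pi$ define functions on $Y$ by
\[
a_\xi(y)=\frac{c_i(g^{-1}y)}{t},\qquad a^*=\sup_{\eta\in\Pi}a_\eta,\qquad
\theta_\xi=\min\left\{1,\ \frac{(a_\xi-\sup_{\eta\ne\xi}a_\eta)^+}{(1-p)\,a^*}\right\}.
\]
Here $a^*$ is a max-stable process in the form given by de Haan \cite{dH}. Translating the first coordinate of $\Pi$ on the left by $k\in G$ preserves its law and replaces $\theta_\xi(y)$ by $\theta_\xi(k^{-1}y)$.

\begin{lemma}\label{lem:cells}
Almost surely the $\theta_\xi$ are well defined and continuous, and the cells $U_\xi=\{\theta_\xi>0\}\subseteq gS_i$ form a disjoint, locally finite family. For every $y$ and every Borel $f\ge0$,
\begin{equation}\label{eq:mecke}
\mathbb E\sum_{\xi:\,\theta_\xi(y)=1}f(g,i,u)=p\sum_i\int_G\int_0^1c_i(g^{-1}y)f(g,i,u)\,du\,dg.
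\end{equation}
\end{lemma}

\begin{proof}
For compact $L$ and $\delta>0$, the expected number of $\xi$ with $\sup_La_\xi>\delta$ is
\[
\delta^{-1}\sum_i\int_G\sup_{y\in L}c_i(g^{-1}y)\,dg<\infty.
\]
Hence all suprema above are locally uniform limits of finite maxima, and are continuous. Every point has a neighbourhood $W$ such that the set of $\xi$ with $a_\xi>0$ on $W$ has infinite intensity. Countably many such $W$ cover $Y$, so almost surely $a^*>0$ everywhere. On $U_\xi$ the function $a_\xi$ is strictly the largest, so the cells are disjoint. They are locally finite because $a^*$ is bounded away from zero on compact sets.

By Lemma~\ref{lem:cutoff}(2), $\mathbb P(a^*(y)\le r)=e^{-1/r}$. Also $\theta_\xi(y)=1$ if and only if $\sup_{\eta\ne\xi}a_\eta(y)\le p\,a_\xi(y)$. The Mecke formula \cite[Theorem 4.1]{LP} computes the left side of \eqref{eq:mecke} by adding a point $\xi$ to $\Pi$ and integrating over $\xi$. If $c=c_i(g^{-1}y)>0$, the integral over $t$ is $\int_0^\infty e^{-t/(pc)}dt=pc$. If $c=0$, it is $0$.
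\end{proof}

\section{Building linear GEOs from measures on continuous maps}\label{sec:building}

With the compact-open topology, $C(Y,X)$ is a Polish space. Its Borel sets are generated by the evaluations $h\mapsto h(y)$, and $G$ acts on it continuously by $g\cdot h=ghT(g^{-1})$.

\begin{definition}
A \emph{$T$-permutant measure} is a $G$-invariant finite signed Borel measure $\mu$ on $C(Y,X)$. We set $F_\mu(\p)(y)=\int\p(h(y))\,\mu(dh)$, and
\[
\pn F=\inf\{\|\mu\|:\ \mu\text{ is a $T$-permutant measure and }F_\mu=F\},
\]
with $\inf\emptyset=\infty$. We call $F$ \emph{representable} if $\pn F<\infty$.
\end{definition}

For finite sets these are the measures of \cite{AFF,CFQ}. In general, even the existence of a nonzero permutant measure is a condition on the actions. We record it one pair of components at a time.

\begin{definition}
Let $G_{A,B}$ be the open subgroup of $G$ preserving both $A$ and $B$. The pair $(A,B)$ is \emph{linked} if $C(B,A)$ carries a $G_{A,B}$-invariant Borel probability measure. A positive linear GEO $P$ is \emph{admissible} if
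\begin{itemize}
\item[(A1)] $P^y(X)$ does not depend on $y$, and hence equals $\|P\|$;
\item[(A2)] for each pair $(A,B)$, the mass $P^y(A)$ has the same value $m(A,B)$ for all $y\in B$;
\item[(A3)] $m(A,B)=0$ unless $(A,B)$ is linked.
\end{itemize}
\end{definition}

\begin{es}\label{ex:linked}
A pair is linked if there is a $G_{A,B}$-equivariant continuous map $B\to A$: take the Dirac measure at that map. In particular, if $X=Y$ is connected and $T$ is the identity, the only pair is linked, whatever $G$ is.
\end{es}

\begin{proposition}\label{prop:easy}
If $\mu$ is a $T$-permutant measure, then $F_\mu$ is a linear GEO and $\|F_\mu\|\le\|\mu\|$. If $\mu\ge0$, then $F_\mu$ is admissible and $\|F_\mu\|=\|\mu\|$.
\end{proposition}

\begin{proof}
The function $F_\mu(\p)$ is continuous by dominated convergence. The row $F_\mu^y$ is the image of $\mu$ under evaluation at $y$, which gives the claims about norms and (A1). Equation \eqref{eq:rows} follows from $(g\cdot h)(gy)=gh(y)$. For $y\in B$ we have $F_\mu^y(A)=\mu\{h:h(B)\subseteq A\}$, which proves (A2). If $\mu\geq0$ and this mass is positive, condition on $h(B)\subseteq A$ and restrict $h$ to $B$. The resulting law is $G_{A,B}$-invariant, which proves (A3).
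\end{proof}

The next proof uses nested tilings in the spirit of Ornstein and Weiss \cite{OW}; Weiss \cite{We} used such a scheme to construct invariant measures on entire functions. Each level is a version of Matheron's dead leaves model.

\begin{proposition}\label{prop:amenable}
If $G$ is amenable, every pair $(A,B)$ is linked.
\end{proposition}

\begin{proof}
Open subgroups of amenable groups are amenable, so we may assume $G=G_{A,B}$. We use Leptin's form of the F\o lner condition \cite{EG}: for each compact $E\subseteq G$ containing the identity and each $\delta\in(0,1)$, there is a compact $\Phi\subseteq G$ with $|\Phi|>(1-\delta)|E\Phi|$.

\emph{Step 1: one level.} Let $L\subseteq B$ be compact and nonempty, and let $\delta\in(0,1)$. Take a compact neighbourhood $L'\subseteq B$ of $L$, put $E=\{k:kL'\cap L\ne\emptyset\}$, and choose $\Phi$ as above. Let $N=\Phi^{-1}L'$. Choose a continuous $\chi\colon B\to[0,2]$ that equals $2$ on $\Phi^{-1}L$ and vanishes outside $N$. For the points $\xi=(g,t)$ of a Poisson process on $G\times(0,\tau)$ with intensity $dg\,dt$, put
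\[
\vartheta_\xi(y)=\Big(\chi(g^{-1}y)-1-\sum_{(g',t'):\,t'<t}\chi(g'^{-1}y)\Big)^+,\qquad V_\xi=\{\vartheta_\xi>0\}\subseteq gN.
\]
By properness the sets $gN$ are almost surely locally finite, so $\vartheta_\xi\colon B\to[0,1]$ is continuous. If $y\in V_\xi$, then $\chi(g^{-1}y)>1$, so all later functions vanish at $y$. Hence the $V_\xi$ are disjoint.

The set $gN$ meets $L$ exactly when $g\in E\Phi$. If the earliest point with $g\in E\Phi$ has $g\in\Phi$, its function equals $1$ on $L$. This has probability $(1-e^{-\tau|E\Phi|})|\Phi|/|E\Phi|$. We fix $\tau$ so large that this exceeds $1-\delta$.

\emph{Step 2: nesting.} Apply Step 1 independently to compact sets $L_1\subseteq L_2\subseteq\cdots$ with $\delta=2^{-n}$, obtaining sets $N_n$ and points of level $n$. Choose the $L_n$ inductively, so that their interiors cover $B$ and $L_{n+1}$ contains every translate $gN_n$ that meets $L_n$. Properness allows this.

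Call a point $\eta$ of level $n+1$ the \emph{parent} of a point $\xi$ of level $n$ if $V_\xi\neq\emptyset$ and $\vartheta_\eta=1$ on $V_\xi$. There is at most one parent. Keep only the points that have an infinite chain of ancestors. By the Borel--Cantelli lemma, almost surely for all large $n$ some $\xi_n$ of level $n$ has $\vartheta_{\xi_n}=1$ on $L_n$. Then $V_{\xi_n}\subseteq L_{n+1}$, so $\xi_{n+1}$ is the parent of $\xi_n$. Thus these points are kept.

\emph{Step 3: the map.} Let $x_0=\gamma_A(0)$. For a kept point $\xi=(g,t)$ with parent $(g',t')$, the path
\[
w_\xi(s)=g\,\gamma_A\big((1-s)\,\ell_A(g^{-1}g'x_0)\big),\qquad s\in[0,1],
\]
runs from $g'x_0$ to $gx_0$. Put $h_k(y)=w_\xi(\vartheta_\xi(y))$, where $\xi$ is the kept point of least level $\ge k$ with $y\in V_\xi$.

For large $n$ the map $h_n$ is constant on $L_n$. The map $h_k$ differs from $h_{k+1}$ only on the sets $V_\xi$ with $\xi$ kept and of level $k$. These sets are disjoint and locally finite, and on $\overline{V_\xi}$ the map $h_{k+1}$ is the constant $w_\xi(0)$. By descending induction on $k$, the map $h_1$ is continuous on the interior of $L_n$, and therefore on $B$.

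The construction is measurable, since the parent relation can be tested on a countable dense set. Translating all the Poisson processes by $g\in G$ replaces $h_1$ by $g\cdot h_1$. So the law of $h_1$ is invariant.
\end{proof}

\section{A representation theorem for linear GEOs}\label{sec:geo}

This section proves the converse of Proposition~\ref{prop:easy} for signed measures. Neither amenability nor transitivity is assumed.

\begin{theorem}\label{thm:geo}
A linear GEO $F$ is representable if and only if it is a difference of two admissible GEOs. Moreover,
\[
\pn F=\inf\{\|P\|+\|Q\|:\ F=P-Q,\ P\text{ and }Q\text{ admissible}\}.
\]
\end{theorem}

An admissible operator need not come from a positive measure, as the sphere shows. The main step is that some permutant probability measure captures almost all of every row.

\begin{proposition}\label{prop:dominate}
Let $P$ be admissible with $\|P\|=1$, and let $0<p<1$. There is a $T$-permutant probability measure $\nu$ with $F_\nu^y\ge p^2P^y$ for every $y\in Y$.
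\end{proposition}

\begin{proof}
We start from an invariant random map and deform it inside the cells of Lemma~\ref{lem:cells}.

\emph{Step 1: a background map.} By \eqref{eq:rows}, $m(gA,gB)=m(A,B)$. For each pair with $m(A,B)>0$, condition (A3) provides a $G_{A,B}$-invariant probability measure $\beta_{A,B}$ on $C(B,A)$. Choosing it for one pair in each orbit and transporting it, we arrange that $\beta_{gA,gB}=g_*\beta_{A,B}$. Let $h_0$ be a random map whose restrictions to the components $B$ are independent, with laws $\sum_Am(A,B)\beta_{A,B}$. Its law is $G$-invariant.

Call $f\in C(Y,X)$ \emph{allowed} if $f(B)\subseteq A$ implies $m(A,B)>0$. This property is $G$-invariant, and $h_0$ has it almost surely.

\emph{Step 2: local maps.} For $m(A,B)>0$ and $y\in B$, consider the probability measure
\[
\frac{p}{m(A,B)}\int_A\lambda_x\,P^y(dx)+(1-p)\,\mathcal N
\]
on $\R$, where $\mathcal N$ is the standard Gaussian law. Let $q_A(y,u)$, $0<u<1$, be its quantile function. The measure has full support, so $q_A$ is continuous in $u$. The measure is weakly continuous in $y$, and weak convergence implies convergence of quantiles at continuity points. Hence $q_A$ is also continuous in $y$. By Lemma~\ref{lem:curve}, for every Borel $\psi\ge0$ on $X$,
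\begin{equation}\label{eq:local}
\int_0^1\psi\big(\gamma_A(q_A(y,u))\big)\,du\ \ge\ \frac{p}{m(A,B)}\int_A\psi\,dP^y.
\end{equation}

\emph{Step 3: homotopies.} For each $i$ fix a homotopy $r_i\colon S_i\times[0,1]\to Y$ from the inclusion to a constant $z_i$. Its image lies in one component $B_i$. For an allowed $f$ with $f(B_i)\subseteq A$, and for $u\in(0,1)$, define
\[
H_{f,i,u}(y,s)=
\begin{cases}
f(r_i(y,2s)),&0\le s\le\frac12,\\[2pt]
\gamma_A\big((2-2s)\,\ell_A(f(z_i))+(2s-1)\,q_A(y,u)\big),&\frac12\le s\le1.
\end{cases}
\]
This is a homotopy on $S_i$ from $f$ to $\gamma_A(q_A(\cdot,u))$, and it is jointly Borel in all its arguments.

\emph{Step 4: gluing.} Take $\Pi$ as in Lemma~\ref{lem:cells}, independent of $h_0$. Put $h=h_0$ outside the cells, and
\[
h(y)=g\,H_{g^{-1}\cdot h_0,\,i,\,u}\big(g^{-1}y,\ \theta_\xi(y)\big)\qquad\text{for }y\in U_\xi,\quad \xi=(g,i,u,t).
\]
The right side is continuous on $gS_i\supseteq\overline{U_\xi}$ and equals $h_0(y)$ where $\theta_\xi(y)=0$. The cells are disjoint and locally finite, so $h$ is continuous. Each $h(y)$ is measurable, so $h$ has a law $\nu$ on $C(Y,X)$.

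Replace $h_0$ by $k\cdot h_0$ and translate $\Pi$ by $k$. This preserves their joint law. It replaces $h$ by $k\cdot h$, because $(kg)^{-1}\cdot(k\cdot h_0)=g^{-1}\cdot h_0$. Hence $\nu$ is a $T$-permutant measure.

\emph{Step 5: the rows.} Fix $y\in B$ and a Borel $\psi\ge0$. Condition on $h_0$, and let $A$ be the component containing $h_0(B)$. If $\theta_\xi(y)=1$, then $B_i=g^{-1}B$, and $g^{-1}\cdot h_0$ maps $B_i$ into $g^{-1}A$. Thus $h(y)=g\gamma_{g^{-1}A}(q_{g^{-1}A}(g^{-1}y,u))$. At most one $\xi$ has $\theta_\xi(y)=1$, so \eqref{eq:mecke} and \eqref{eq:local} give
\begin{align*}
\mathbb E[\psi(h(y))\mid h_0]
&\ge p\sum_i\int_Gc_i(g^{-1}y)\,\frac{p}{m(g^{-1}A,g^{-1}B)}\int_{g^{-1}A}\psi(gx)\,P^{g^{-1}y}(dx)\,dg\\
&=\frac{p^2}{m(A,B)}\int_A\psi\,dP^y.
\end{align*}
The equality uses \eqref{eq:rows} and Lemma~\ref{lem:cutoff}(2). The event $h_0(B)\subseteq A$ has probability $m(A,B)$. Summing over $A$, we get $\mathbb E\,\psi(h(y))\ge p^2\int\psi\,dP^y$.
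\end{proof}

The error left by this proposition is again admissible, so it can be corrected by iteration.

\begin{proof}[Proof of Theorem~\ref{thm:geo}]
If $F=F_\mu$, the Jordan parts $\mu^\pm$ are invariant. By Proposition~\ref{prop:easy}, the operators $F_{\mu^\pm}$ are admissible, and their norms add up to $\|\mu\|$. This proves the inequality $\ge$.

For the converse it suffices, by scaling and subtraction, to show that $\pn P\le1$ for admissible $P$ of norm $1$. Fix $a=p^2\in(\frac12,1)$ and put $P_0=P$. Given an admissible $P_k$ of norm $1$, take $\nu_k$ from Proposition~\ref{prop:dominate} and set
\[
P_{k+1}=\frac{F_{\nu_k}-aP_k}{1-a}.
\]
The rows of $P_{k+1}$ are probability measures. It satisfies (A2) and (A3) because $F_{\nu_k}$ and $P_k$ do. So the recursion continues. With $b=(1-a)/a<1$ we have $P_k=a^{-1}F_{\nu_k}-bP_{k+1}$, and therefore
\[
P=\frac1a\sum_{k=0}^{n-1}(-b)^kF_{\nu_k}+(-b)^nP_n.
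\]
The series $\mu=a^{-1}\sum_{k\ge0}(-b)^k\nu_k$ converges in total variation to a $T$-permutant measure. It satisfies $F_\mu=P$ and $\|\mu\|\le1/(2a-1)$. Let $a\to1$.
\end{proof}

\section{Linear GENEOs and the total variation of permutant measures}\label{sec:geneo}

It remains to compare the infimum in Theorem~\ref{thm:geo} with the operator norm. A \emph{majorant} of a linear GEO $F$ is a positive linear GEO $D$ such that $D^y\ge|F^y|$ for all $y$ and $y\mapsto D^y(X)$ is continuous. The last condition is automatic for compact $X$.

\begin{lemma}\label{lem:norm}
Let $F$ be a linear GEO.
\begin{enumerate}
\item If $y\mapsto\|F^y\|$ is continuous, the measures $|F^y|$ are the rows of a majorant $|F|$ of norm $\|F\|$.
\item If $F^y(X)$ is constant and $D$ is a majorant, then $F=P-Q$ for positive linear GEOs $P,Q$ that satisfy \textup{(A1)} and $\|P\|+\|Q\|=\|D\|$.
\end{enumerate}
\end{lemma}

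\begin{proof}
1. Let $y_n\to y$, and pass to any subsequence along which the Jordan parts $(F^{y_n})^\pm$ have weak$^*$ limits $\alpha_\pm\ge0$. Then $\alpha_+-\alpha_-=F^y$ and $\|\alpha_+\|+\|\alpha_-\|\le\lim\|F^{y_n}\|=\|F^y\|$. Minimality of the Jordan decomposition forces $\alpha_\pm=(F^y)^\pm$. So $|F^y|$ is weak$^*$ continuous in $y$. It inherits \eqref{eq:rows} from $F$.

2. Fix $x_0\in X$. By Lemma~\ref{lem:cutoff}, the probability measures $R^y=\sum_i\int c_i(g^{-1}y)\,\delta_{gx_0}\,dg$ are continuous in $y$ and satisfy \eqref{eq:rows}. Put
\[
P^y=\tfrac12\big(D^y+F^y+(\|D\|-D^y(X))R^y\big),\qquad Q^y=P^y-F^y.
\]
Both are positive, with constant masses $\frac12(\|D\|\pm F^y(X))$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Assume that $T(G)$ is transitive on $Y$.
\begin{enumerate}
\item Suppose that $G$ is amenable or, more generally, that every pair of components is linked. A map $F\colon C_0(X)\to C_b(Y)$ is a linear GENEO if and only if for every $\eps>0$ there is a $T$-permutant measure $\mu$ with
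\[
F(\p)=\int_{C(Y,X)}\p h\,\mu(dh)\ \text{ for all }\p\in C_0(X),\qquad\|\mu\|\le1+\eps.
\]
\item For arbitrary $G$, a linear GEO $F$ is representable if and only if
\begin{equation}\label{eq:support}
|F^y|(A)=0\quad\text{whenever $y\in B$ and $(A,B)$ is not linked}.
\end{equation}
In that case $\pn F=\|F\|$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with 2. Condition \eqref{eq:support} is necessary by Theorem~\ref{thm:geo} and (A3). Assume that it holds. By transitivity $\|F^y\|$ is constant. By Lemma~\ref{lem:norm}(1), $F^\pm=\frac12(|F|\pm F)$ are then positive linear GEOs. Transitivity also gives (A1) for both, and $\|F^+\|+\|F^-\|=\|F\|$.

The stabilizer $G_A$ of a component $A$ is open, and orbit maps are open. So $G_Ay$ is a neighbourhood of $y$, and by \eqref{eq:rows} the masses $(F^\pm)^{y}(A)$ are constant on it. This proves (A2), and \eqref{eq:support} gives (A3). Theorem~\ref{thm:geo} yields $\pn F\le\|F\|$, and Proposition~\ref{prop:easy} gives the reverse inequality.

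In 1, condition \eqref{eq:support} is vacuous by Proposition~\ref{prop:amenable}, so the ``only if'' part follows from 2. The ``if'' part follows from Proposition~\ref{prop:easy}.
\end{proof}

Theorem~\ref{thm:geo} also becomes explicit in two non-transitive situations.

\begin{theorem}\label{thm:nontrans}
Let $F$ be a linear GEO, with no assumption of transitivity.
\begin{enumerate}
\item Let $Y$ be discrete. Then $F$ is representable if and only if $F^y(X)$ is constant. In that case $F=F_\mu$ for some $\mu$ with $\|\mu\|=\|F\|$.
\item Let $X$ be connected, and let $G$ be amenable or every pair linked. Then $F$ is representable if and only if $F^y(X)$ is constant and $F$ has a majorant. In that case $\pn F$ is the infimum of the norms of the majorants. In particular, $\pn F=\|F\|$ whenever $F^y(X)$ is constant and $\|F^y\|$ is continuous.
\end{enumerate}
\end{theorem}

\begin{proof}
Constancy is necessary, since $F_\mu^y(X)=\mu(C(Y,X))$.

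1. Apply Lemma~\ref{lem:norm} with $D=|F|$. On $C(Y,X)=X^Y$ use the classical product measures:
\[
\mu=\|P\|\bigotimes_{y\in Y}\frac{P^y}{\|P\|}-\|Q\|\bigotimes_{y\in Y}\frac{Q^y}{\|Q\|},
\]
omitting a term of norm zero. Each product is invariant by \eqref{eq:rows}. We have $F_\mu=F$ and $\|\mu\|\le\|P\|+\|Q\|=\|F\|$. Equality holds by Proposition~\ref{prop:easy}.

2. Here admissibility reduces to (A1). If $F=P-Q$ with $P,Q$ admissible, then $P+Q$ is a majorant of norm $\|P\|+\|Q\|$. Lemma~\ref{lem:norm}(2) gives the converse. Now apply Theorem~\ref{thm:geo}, and Lemma~\ref{lem:norm}(1) for the last claim.
\end{proof}

\begin{rem}
Transitivity makes $F^y(X)$ constant. So for finite $X$ and $Y$, part 1 contains Theorems 4.1 and 5.2 of \cite{CFQ}, and replaces their transitivity hypothesis by a necessary and sufficient condition.
\end{rem}

\section{Sharpness of the bound and of the hypotheses}\label{sec:sharp}

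We first determine when $\eps=0$ is possible. By the graph of $h$ we mean $\{(h(y),y):y\in Y\}$.

\begin{theorem}\label{thm:exact}
If $T(G)$ is transitive on $Y$, the following are equivalent.
\begin{enumerate}
\item Every linear GENEO equals $F_\mu$ for a $T$-permutant measure with $\|\mu\|\le1$.
\item For every $G$-orbit $O\subseteq X\times Y$, some $T$-permutant probability measure is carried by the maps whose graph lies in $O$.
\end{enumerate}
For compact $G$, they hold if and only if every orbit contains the graph of a continuous map.
\end{theorem}

\begin{proof}
Fix $y_0\in Y$, with compact stabilizer $G_0$. By \eqref{eq:rows} and the openness of orbit maps, $F\mapsto F^{y_0}$ is an isometry from the linear GEOs onto the $G_0$-invariant finite signed measures on $X$. Let $\omega_x$ be the unique $G_0$-invariant probability measure on $G_0x$.

Every orbit has the form $O_x=G(x,y_0)$. It is closed by properness, and its fibre over $y_0$ is $G_0x$. For a permutant probability measure $\nu$, we have $F_\nu^{y_0}=\omega_x$ if and only if $h(y_0)\in G_0x$ almost surely. By invariance, this gives $(h(y),y)\in O_x$ almost surely for all $y$ in a countable dense set, and hence for all $y$. Thus 2 says that every $\omega_x$ equals $F_\nu^{y_0}$ for some permutant probability measure $\nu$.

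Assume 1, and represent the GENEO with row $\omega_x$. The measure has total mass $1$ and total variation at most $1$, so it is a probability measure. This proves 2.

Assume 2. The pairs $(x,\nu)$, with $\nu$ a permutant probability measure and $F_\nu^{y_0}=\omega_x$, form a closed subset of a product of Polish spaces, and this subset projects onto $X$. The Jankov--von Neumann theorem \cite[Theorem 18.1]{Ke} gives a universally measurable selection $x\mapsto\nu_x$. For a linear GENEO $F$ put $\mu=\int\nu_x\,F^{y_0}(dx)$. Then $\|\mu\|\le1$, and $F_\mu^{y_0}=\int\omega_x\,F^{y_0}(dx)=F^{y_0}$ by $G_0$-invariance. This proves 1.

Finally, if $G$ is compact and the graph of $h$ lies in $O$, the law of $g\cdot h$ for Haar-distributed $g$ is as required in 2.
\end{proof}

The next example shows that Theorem~\ref{thm:main}(1) needs a hypothesis on the group, even when $Y$ is contractible. The argument is a variant of the rigidity of cocycles under property (T); compare \cite{NPS}.

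\begin{es}\label{ex:T}
Let $G=X=\mathrm{Sp}_4(\R)$ and $Y=G/\mathrm U(2)$, with the actions by left translation. Averaging over the cosets of $\mathrm U(2)$ is a nonzero linear GENEO. We claim that the only permutant measure is zero.

Otherwise, normalizing $|\mu|$ gives a permutant probability measure $\nu$. The universal covering $\widetilde G\to G$ has infinite cyclic central kernel $\langle\zeta\rangle$, and $\widetilde G$ has property (T) \cite[Section 1.7]{BHV}. Thus there are a compact $E\subseteq\widetilde G$ and $\delta>0$ such that every unitary representation with a unit vector moved less than $\delta$ by $E$ has a nonzero fixed vector.

Fix $y_0\in Y$ and a Borel section $\sigma\colon G\to\widetilde G$ that maps compact sets to relatively compact sets. Since $Y$ is contractible, each $h\in C(Y,G)$ has a unique lift $\widetilde h\colon Y\to\widetilde G$ with $\widetilde h(y_0)=\sigma(h(y_0))$. For $g\in\widetilde G$, define the integer $n(g,h)$ by
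\[
g\cdot\widetilde h=\zeta^{n(g,h)}\,\widetilde{g\cdot h}.
\]
Then $n(gg',h)=n(g,g'\cdot h)+n(g',h)$ and $n(\zeta,h)=1$. Evaluating at $y_0$ shows that $n$ is Borel and that $n(\cdot,h)$ is bounded on compact sets for each $h$. The formula
\[
\pi_t(g)f(h)=e^{\mathrm i t\,n(g^{-1},h)}f(g^{-1}\cdot h)
\]
defines a measurable, hence continuous, unitary representation on the separable space $L^2(\nu)$. By dominated convergence, $\sup_{g\in E}\|\pi_t(g)1-1\|\to0$ as $t\to0$. So $\pi_t$ has a nonzero fixed vector for small $t>0$. This contradicts $\pi_t(\zeta)=e^{-\mathrm it}\,\mathrm{id}$.
\end{es}

\begin{es}
The local assumptions on $X$ and $Y$ cannot both be dropped, even for compact abelian groups. Let $G=X$ and $Y$ be the duals of the discrete groups $\mathbb Q$ and $\Z[1/2]$. Let $G$ act on $Y$ through the restriction map $\pi\colon X\to Y$, and let $F$ average over the fibres of $\pi$.

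Every continuous map between compact connected abelian groups that preserves $0$ is homotopic to a homomorphism \cite{Sc}. Since $\operatorname{Hom}(\mathbb Q,\Z[1/2])=0$, every $h\in C(Y,X)$ is null-homotopic. So $\{y:\pi h(y)=y\}$ lies in one path component of the solenoid $Y$, and has Haar measure zero. If $F=F_\mu$, then $|\mu|\{h:\pi h(y)=y\}\ge1$ for every $y$. Integrating over $y$ contradicts Fubini's theorem.
\end{es}

\begin{es}
The majorant in Theorem~\ref{thm:nontrans}(2) need not exist. Let $G$ be trivial, $X=[-1,2]$ and $Y=[0,1]$. Put $F^0=0$ and $F^y=\frac12(\delta_{\sin(1/y)+y}-\delta_{\sin(1/y)})$ for $y>0$. Since continuous functions on $X$ are uniformly continuous, this defines a linear GENEO, and $F^y(X)=0$. A majorant would satisfy $D^0\ge\frac12\delta_x$ for every $x\in[-1,1]$, which is impossible.
\end{es}

\section{Application: isotropic operators on spaces of constant curvature}\label{sec:app}

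\subsection{Mathematical setup}

Let $X=Y=M$ be $\R^n$, the hyperbolic space $\Hyp^n$ or the unit sphere $\Sph^n$, with $n\ge2$ and geodesic distance $d$. Let $G$ be the group of orientation-preserving isometries, and let $T$ be the identity. The orbits in $M\times M$ are the level sets of $d$. Hence the linear GEOs are the operators
\[
F=\int\mathcal A_r\,\rho(dr),\qquad\|F\|=\|\rho\|,
\]
where $\mathcal A_r\p(y)$ is the mean of $\p$ over the points at distance $r$ from $y$. Here $\rho$ is a finite signed measure on $[0,\infty)$, or on $[0,\pi]$ for the sphere. By Example~\ref{ex:linked} and Theorem~\ref{thm:main}, $\pn F=\|F\|$ in all cases. Call a permutant measure \emph{optimal} for $F$ if $F_\mu=F$ and $\|\mu\|=\|F\|$.

\subsection{Results}

\begin{theorem}\label{thm:forms}
If $M$ is $\R^n$, $\Hyp^n$ or an odd-dimensional sphere, every linear GEO has an optimal measure. If $M$ is an even-dimensional sphere, $F$ has an optimal measure if and only if every connected component of $\supp\rho^+$ and of $\supp\rho^-$ contains $0$ or $\pi$.
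\end{theorem}

Thus on $\Sph^2$ neither the Funk transform $\mathcal A_{\pi/2}$ nor any smooth annular averaging filter has a permutant measure of total variation $1$. For the proof we need a lemma. Its hyperbolic case uses the familiar device of pushing defects to infinity along a one-ended forest.

\begin{lemma}\label{lem:field}
Unless $M$ is an even-dimensional sphere, it carries a random continuous unit vector field with $G$-invariant law.
\end{lemma}

\begin{proof}
On $\R^n$ take a constant field with uniformly distributed direction. On an odd-dimensional sphere apply a random rotation to a fixed unit field. Now let $M=\Hyp^n$.

Choose a torsion-free cocompact lattice $\Gamma\le G$ \cite{Bo}. The closed connected manifold $\Gamma\backslash M$ has a continuous unit field outside one point. Lift it to a $\Gamma$-invariant unit field on the complement of an orbit $\Gamma o$.

Regard $\Gamma o$ as the Cayley graph of $\Gamma$ for a finite symmetric generating set $\Sigma$. Since $\Gamma$ is not virtually cyclic, every tree of the wired uniform spanning forest is almost surely infinite and one-ended \cite[Section 10]{BLPS}. The law of this forest is $\Gamma$-invariant. Orienting each tree towards its end gives every vertex a parent and finitely many descendants.

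For $s\in\Sigma$ choose a closed topological ball $W_s\subseteq M$ that meets $\Gamma o$ exactly in $o$ and $so$, both interior points. Identify it with a Euclidean ball centred at $so$, and trivialize the unit tangent bundle over it. Transporting these data by $\Gamma$, we give each vertex a ball that contains it and is centred at its parent. These balls form a locally finite family.

Let $W=\bigcup_sW_s$. By Malcev's theorem $\Gamma$ is residually finite. So it has a normal subgroup $\Gamma'$ of finite index that avoids the finitely many $k\ne1$ with $kW\cap W\ne\emptyset$. Distinct vertices in one coset of $\Gamma'$ then have disjoint balls. Fix an order on the cosets.

Treat the vertices in rounds, ordered first by number of descendants and then by coset. To treat a vertex, replace the field on its ball, minus the centre, by the radially constant extension of its boundary values. This removes the singularity at the vertex and leaves one at its parent, which is treated later. The balls of one round are disjoint. By induction, after each round the field is defined and continuous outside the untreated vertices.

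Each compact set is affected by finitely many rounds, and every vertex is eventually treated. The limit is therefore a continuous unit field on $M$. Its law $\beta$ is $\Gamma'$-invariant. Averaging $g_*\beta$ against the invariant probability measure on $G/\Gamma'$ gives a $G$-invariant law.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forms}]
If $v$ is the field of Lemma~\ref{lem:field}, the random map $y\mapsto\exp_y(rv(y))$ has invariant law, and its graph lies in $\{d=r\}$. Theorem~\ref{thm:exact} and scaling give the first claim.

Let $M$ be an even-dimensional sphere, and let $\mu$ be optimal. The images of $\mu^\pm$ under $h\mapsto d(y,h(y))$ have difference $\rho$, and their masses add up to $\|\rho\|$. So they equal $\rho^\pm$, for every $y$. Using a countable dense set of points $y$, we see that for $\mu^+$-almost every $h$ the interval $\{d(y,h(y)):y\in M\}$ lies in $\supp\rho^+$. This interval contains $0$ or $\pi$, since otherwise the tangential part of $h(y)$ would be a nowhere vanishing vector field. Hence $\rho^+$ is carried by the components of its support that contain $0$ or $\pi$. Their union is closed, so it is the whole support. The same argument applies to $\rho^-$.

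Conversely, assume the condition. We may treat separately the restrictions of $\rho^\pm$ to the components of their supports. Composing with the antipodal map exchanges $r$ and $\pi-r$. So it suffices to consider a probability measure $\rho$ with support $[0,a]$, where $0\le a\le\pi$. Its quantile function $q\colon[0,1]\to[0,a]$ is continuous, with $q(0)=0$.

Fix $e\in M$ and a continuous unit field $v$ on $M\setminus\{e\}$. Let $u(y)$ be the normalized volume of the ball with centre $e$ and radius $d(e,y)$. The map
\[
h(e)=e,\qquad h(y)=\exp_y\big(q(u(y))\,v(y)\big)\quad(y\ne e)
\]
is continuous. If $g$ is Haar-distributed, then $u(g^{-1}y)$ is uniform on $[0,1]$, so $d(y,(g\cdot h)(y))=q(u(g^{-1}y))$ has law $\rho$. The law of $g\cdot h$ is therefore optimal.
\end{proof}

\section{Conclusions}\label{sec:concl}

The representation of linear GENEOs by permutant measures extends from finite sets to manifolds and other locally well-behaved spaces, for all amenable groups acting properly and transitively on the output domain. The representation stays exact, while the bound $1$ on the total variation must in general become $1+\eps$. Without amenability or transitivity, Theorem~\ref{thm:geo} describes the representable operators.

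We leave two questions open. The first is to describe the linked pairs of a non-amenable group geometrically, for instance when $X$ is a semisimple Lie group and $Y$ is its symmetric space. The second is to extend the description of the operators with an optimal measure from spheres to all compact homogeneous spaces.

\begin{thebibliography}{99}\small
\bibitem{AFF} F. Ahmad, M. Ferri, P. Frosini, Generalized permutants and graph GENEOs, \emph{Mach. Learn. Knowl. Extr.} 5 (2023); arXiv:2206.14798.
\bibitem{BHV} B. Bekka, P. de la Harpe, A. Valette, \emph{Kazhdan's Property (T)}, Cambridge Univ. Press, 2008.
\bibitem{BLPS} I. Benjamini, R. Lyons, Y. Peres, O. Schramm, Uniform spanning forests, \emph{Ann. Probab.} 29 (2001).
\bibitem{BFGQ} M. G. Bergomi, P. Frosini, D. Giorgi, N. Quercioli, Towards a topological-geometrical theory of group equivariant non-expansive operators for data analysis and machine learning, \emph{Nat. Mach. Intell.} 1 (2019).
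\bibitem{BT} B. Bloem-Reddy, Y. W. Teh, Probabilistic symmetries and invariant neural networks, \emph{J. Mach. Learn. Res.} 21 (2020).
\bibitem{BC} R. M. Blumenthal, H. H. Corson, On continuous collections of measures, \emph{Ann. Inst. Fourier} 20 (1970), and the paper of the same title in \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol. II, 1972.
\bibitem{BBBFQ} G. Bocchi, S. Botteghi, M. Brasini, P. Frosini, N. Quercioli, On the finite representation of linear group equivariant operators via permutant measures, \emph{Ann. Math. Artif. Intell.} 91 (2023); arXiv:2008.06340.
\bibitem{Bo} A. Borel, Compact Clifford--Klein forms of symmetric spaces, \emph{Topology} 2 (1963).
\bibitem{CFQ} F. Conti, P. Frosini, N. Quercioli, An algebraic representation theorem for linear GENEOs in machine learning, arXiv:2601.03910 (2026).
\bibitem{dH} L. de Haan, A spectral representation for max-stable processes, \emph{Ann. Probab.} 12 (1984).
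\bibitem{EG} W. R. Emerson, F. P. Greenleaf, Covering properties and F\o lner conditions for locally compact groups, \emph{Math. Z.} 102 (1967).
\bibitem{Fl} B. Fluhr, Group cross-correlations with faintly constrained filters, arXiv:2601.00045 (2026).
\bibitem{JKR} J. Jost, M. Kell, C. S. Rodrigues, Representation of Markov chains by random maps: existence and regularity conditions, \emph{Calc. Var. Partial Differential Equations} 54 (2015); arXiv:1207.5003.
\bibitem{Ke} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.
\bibitem{Ki} Y. Kifer, \emph{Ergodic Theory of Random Transformations}, Birkh\"auser, 1986.
\bibitem{KT} R. Kondor, S. Trivedi, On the generalization of equivariance and convolution in neural networks to the action of compact groups, \emph{ICML} 2018; arXiv:1802.03690.
\bibitem{LP} G. Last, M. Penrose, \emph{Lectures on the Poisson Process}, Cambridge Univ. Press, 2017.
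\bibitem{NPS} R. Nicoara, S. Popa, R. Sasyk, On $\mathrm{II}_1$ factors arising from 2-cocycles of $w$-rigid groups, \emph{J. Funct. Anal.} 242 (2007).
\bibitem{OW} D. S. Ornstein, B. Weiss, Entropy and isomorphism theorems for actions of amenable groups, \emph{J. Analyse Math.} 48 (1987).
\bibitem{Pe} A. Pe\l czy\'nski, Linear extensions, linear averagings, and their applications to linear topological classification of spaces of continuous functions, \emph{Dissertationes Math.} 58 (1968).
\bibitem{Qu} A. N. Quas, On representations of Markov chains by random smooth maps, \emph{Bull. London Math. Soc.} 23 (1991).
\bibitem{Sc} W. Scheffer, Maps between topological groups that are homotopic to homomorphisms, \emph{Proc. Amer. Math. Soc.} 33 (1972).
\bibitem{We} B. Weiss, Measurable entire functions, \emph{Ann. Numer. Math.} 4 (1997).
\end{thebibliography}

\end{document}
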